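\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\TKW}{\mathrm{TKW}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\spn}[1]{\langle#1\rangle}

\begin{document}
\title{A Decidable Theory without Epistemic Deciders\\
(Finite Axiomatisation Can Force Incompleteness)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a negation-complete decidable first-order theory TKW, with three relation symbols and only infinite models, such that \emph{every consistent sentence that implies TKW is essentially undecidable}. The sentence may use arbitrary additional relation and function symbols; the quantifiers of TKW are not relativised. Such sentences exist by the theorem of Kleene, Craig and Vaught. Thus finite axiomatisation by additional predicates cannot in general preserve negation completeness or decidability. For this kind of extension, the first-order analogues of the Boone--Higman conjecture and of Clapham's theorem fail. In terminology borrowed from Kramer, TKW has an algorithmic decider but no epistemic decider.

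The proof rests on a dichotomy for monadic word structures that satisfy induction and carry finitely many arbitrary relations between sets. Such a structure either defines arbitrarily large finite pairing functions by one formula, or has large pieces that interact with the rest in only boundedly many ways. The dichotomy also applies to a familiar structure: B\"uchi arithmetic with a predicate for the numbers $2^{n!}$, whose theory is decidable, has no expansion whose theory is finitely axiomatisable.

\bigskip\noindent
\textbf{Keywords:} B\"uchi arithmetic, epistemic deciders, essential undecidability, finite axiomatisability, monadic second-order logic, negation completeness.
\end{abstract}

\section{Introduction}
This paper compares two ways of settling every statement of a first-order language: by an algorithm, and by deduction from one finite piece of evidence.

We aim to exhibit a theory for which the first is possible and the second is not, whatever auxiliary symbols the evidence uses. We work in classical one-sorted first-order logic with equality. An extension of a theory may add relation and function symbols, but it does not relativise the quantifiers of the theory.

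\subsection{Motivation}
We start from Kramer's logic LDiiP of negation-complete interactive proofs \cite{Kramer}. Its proof terms, called \emph{epistemic deciders}, are single messages that consistently prove or disprove every statement. LDiiP postulates such messages. We ask when they exist.

\subsubsection{Theoretical concept}
A theory is \emph{negation-complete} if it contains $\phi$ or $\neg\phi$ for each sentence $\phi$ of its signature. Kramer motivates his deciders with first-order examples such as Presburger arithmetic, and with the fact that a recursively axiomatised negation-complete theory is decidable. The most direct first-order reading of his notion takes a message to be a sentence and proof to be logical consequence.

\begin{definition}[Epistemic decider]
Let $T$ be a theory in a finite signature $\Sigma$. A sentence $M$ in a finite signature $\Omega\supseteq\Sigma$ is an \emph{epistemic decider for $T$} if
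\begin{itemize}
\item $M$ implies every sentence of $T$;
\item $M\nvdash\bot$\quad(proof consistency);
\item $M\vdash\phi$ or $M\vdash\neg\phi$ for every $\Omega$-sentence $\phi$\quad(negation completeness).
\end{itemize}
\end{definition}

A negation-complete theory with an epistemic decider is decidable. Two lines of earlier work suggest a converse.

First, the first two conditions can always be met. Kleene \cite{Kleene} and Craig and Vaught \cite{CV} proved that a recursively axiomatised theory in a finite signature, with only infinite models, has a conservative extension axiomatised by one sentence. Their construction adds arithmetic and a satisfaction predicate, and so loses negation completeness. This could be an artefact of the method. Indeed, Hanf \cite{Hanf} and Peretyat'kin \cite{Per} showed that such a theory has, up to recursive isomorphism, the same Lindenbaum algebra as some finitely axiomatised theory. Their constructions use models with auxiliary elements, and do not provide a sentence that implies the given theory. Pakhomov and Visser \cite{PV} studied the finite conservative extensions themselves, and the non-existence of a weakest one.

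Second, there is a well-known analogy between theories and groups, in which negation completeness corresponds to simplicity \cite{BBMZ,Jeandel}. Kleene's theorem then corresponds to Higman's embedding theorem. Clapham showed that a finitely generated group with decidable word problem embeds in a finitely presented group with decidable word problem. Boone and Higman conjectured that it even embeds in a finitely presented simple group (see \cite{BBMZ} for both). A recent preprint gives a proof of their conjecture \cite{OpenAI}.

For extensions of first-order theories, both analogues are false. Recall that a consistent theory is \emph{essentially undecidable} if it has no consistent decidable extension \cite{TMR}.

\begin{theorem}[Forced incompleteness]\label{thm:main}
There is a consistent, negation-complete, decidable theory $\TKW$, with three relation symbols and only infinite models, such that every consistent sentence that implies $\TKW$, in whatever larger signature, is essentially undecidable. In particular, $\TKW$ has no epistemic decider.
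\end{theorem}
\begin{proof}
See the end of Section~\ref{sec:abstract}.
\end{proof}

\subsubsection{Practical application}
The intended deciders of \cite{Kramer} are log files. Monadic second-order logic on finite words is a standard decidable language for properties of logs, and TKW is the set of eventual properties of one computable sequence of finite words. Theorem~\ref{thm:main} says that no consistent finite specification that entails all these properties has a decidable set of consequences, whatever auxiliary relations it adds.

A similar limit applies to structures in common use in automated reasoning. \emph{B\"uchi arithmetic} is the structure $(\N,+,V_2)$, where $V_2(n)$ is the largest power of $2$ dividing $n>0$, and $V_2(0)=1$.

\begin{theorem}[Expansions of B\"uchi arithmetic]\label{thm:buchi}
If $W\subseteq\N$ is not ultimately periodic, then no expansion of the structure $(\N,+,V_2,\{2^n\mid n\in W\})$ has a finitely axiomatisable theory.
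\end{theorem}
\begin{proof}
See Appendix~\ref{app:buchi}.
\end{proof}

When $W$ is the set of factorials or the set of squares, the theory of this structure is decidable. This follows from the theorem of Elgot and Rabin \cite{ER} by the usual translation into monadic logic \cite{BHMV}.

\subsection{Contribution}\label{sec:contribution}
\paragraph{Conceptual contributions}
First, we separate algorithmic from epistemic deciders (Theorem~\ref{thm:main}). G\"odel incompleteness can be caused by the mere demand for a finite axiomatisation, even when the theory to be axiomatised is negation-complete and decidable. Second, we explain why. A single sentence that fixes an aperiodic word must make large sets of positions interact with the rest of the word in many ways. In the presence of set quantifiers and induction, this interaction suffices to encode computations.

\paragraph{Technical contributions}
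First, we design TKW so that all its decidable expansions satisfy induction (Proposition~\ref{prop:models}). For this we use a standard device of computable model theory, a computable tree without computable paths.

Second, we prove the dichotomy announced above (Theorem~\ref{thm:dichotomy}). Its closest predecessors are the undecidability results of Elgot and Rabin for particular expansions of monadic arithmetic \cite{ER}, and the theorems of Seese \cite{Seese} and of Courcelle and Oum \cite{CO}, which derive bounded width of graphs from decidability of suitable monadic theories. Here the additional relations are unknown, have any arity, and relate \emph{sets}, and the models may be non-standard. We reduce these relations to one binary relation on points. Our notion of coding is modelled on that of Baldwin and Shelah \cite{BS}. Reductions from tuples or sets to points occur in other settings in \cite{BL,CL}. We then use linear algebra over $\F$, as does \cite{CO}, together with Tutte's linking theorem \cite{Tutte}, whose usual proof \cite{Oxley} we adapt to non-standard models. The pumping argument is an instance of the composition method \cite{FV}.

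\subsection{Roadmap}
Section~\ref{sec:syntax} defines TKW and proves it decidable. Section~\ref{sec:concrete} describes its models, and shows that coding implies undecidability and that large narrow sets allow pumping. Section~\ref{sec:abstract} proves that one of the two must occur, and deduces Theorem~\ref{thm:main}. The appendix contains the remaining proofs.

\section{TKW}
\subsection{Syntactically}\label{sec:syntax}
\begin{definition}[The language of TKW]\label{def:language}
Let $\Sigma:=\{\subseteq,<,\mathsf{W}\}$. For a finite word $w$ over $\{0,1\}$, let $\fP(w)$ be the $\Sigma$-structure of all sets of positions of $w$, where
\begin{itemize}
\item $\subseteq$ is inclusion;
\item $X<Y$ means that every position in $X$ precedes every position in $Y$;
\item $\mathsf{W}(X)$ means that every position in $X$ carries the letter $1$.
\end{itemize}
\end{definition}
\noindent
First-order logic on $\fP(w)$ is monadic second-order logic on $w$.

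Fix a \emph{Kleene tree} $K$, that is, an infinite, computable, prefix-closed set of binary strings with no computable infinite path. For example, let $\sigma\in K$ if there is no $e<|\sigma|$ such that the $e$-th program on input $e$ halts within $|\sigma|$ steps with output $\sigma(e)$.

\begin{definition}[The Theory of Kleene Words]
Let
\begin{itemize}
\item $N_\sigma$ be the factorial of the number with binary expansion $1\sigma$, for $\sigma\in K$;
\item $B_\sigma:=(0^{N_\sigma}1)^{N_\sigma}$, the \emph{block} of $\sigma$;
\item $w_0$ be the block of the empty string;
\item $w_{n+1}$ arise from $w_n$ by replacing each block $B_\sigma$ with $|\sigma|=n$ by $B_{\sigma0}B_\sigma B_{\sigma1}$, omitting blocks whose index is not in $K$.
\end{itemize}
Then $\TKW$ is the set of $\Sigma$-sentences true in $\fP(w_n)$ for all sufficiently large $n$.
\end{definition}

\begin{proposition}[Algorithmic decidability]\label{prop:decidable}
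$\TKW$ is consistent, negation-complete and decidable, and has only infinite models.
\end{proposition}
\begin{proof}
Let $\phi$ be a sentence. By B\"uchi's theorem \cite{Buchi}, we can compute a finite monoid $Q$ and a morphism $\eta:\{0,1\}^*\to Q$ such that the truth of $\phi$ in $\fP(w)$ depends only on $\eta(w)$. For $s\in Q$ and $m\geq|Q|$, the element $s^{m!}$ is the unique idempotent power of $s$. Hence all blocks $B_\sigma$ with $|\sigma|\geq|Q|$ have the same idempotent image. So $\eta(w_{n+1})=\eta(w_n)$ for $n\geq|Q|$, and $\phi\in\TKW$ if and only if $\fP(w_{|Q|})\models\phi$. This gives decidability and negation completeness. Consistency follows by compactness. Since $K$ is infinite, the lengths of the $w_n$ tend to infinity, so no model is finite.
\end{proof}

\subsection{Semantically}
From now on, signatures are finite and relational. This loses nothing, since function symbols can be replaced by their graphs. \emph{Definable} means definable with parameters.

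\subsubsection{Concretely}\label{sec:concrete}
\begin{definition}[Word structures]\label{def:word}
A \emph{word structure} is a structure in a signature $\Omega\supseteq\Sigma$ of the following form.
\begin{itemize}
\item There is an infinite linear order of \emph{points}, each labelled $0$ or $1$. It has a first point, and every point that is not last has a successor.
\item The universe is a family of sets of points, the \emph{internal} sets. It contains all intervals $[x,y]$ and is closed under union and difference. Every non-empty internal set has a least and a greatest point.
\item The symbols of $\Sigma$ are interpreted as in Definition~\ref{def:language}. The other symbols are arbitrary relations between internal sets.
\end{itemize}
We identify points with singletons, and the first $\omega$ points with $\N$. These are the \emph{standard} points, and their labels form the \emph{initial word}. A word structure is \emph{inductive} if it has a last point and every non-empty definable set of points has a least element.
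\end{definition}

All finite sets of points are internal, and every point but the first has a predecessor. We regard a $v$-tuple $\vec X$ of internal sets as a function from points to $\{0,1\}^v$. For $\vec X\neq\vec Y$, let $d(\vec X,\vec Y)$ be the least point at which they differ. Comparing their values there orders the $v$-tuples lexicographically, and \emph{least} will refer to this order. We write $\vec X\subseteq Z$ if all components are subsets of $Z$.

\begin{fact}\label{fact:induction}
In an inductive word structure:
\begin{enumerate}
\item induction along the points holds for definable properties;
\item every definable set of points is internal;
\item every non-empty definable set of $v$-tuples has a least member;
\item there is a definable map from internal sets to $\F$, the \emph{parity}, that is additive for symmetric difference and is $1$ on singletons.
\end{enumerate}
\end{fact}
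\begin{proof}
For 1, consider a least counterexample. For 2, show by induction on $x$ that the part of the set in $[0,x]$ is internal. For 3, show by induction on $x$ that some member has the least restriction to $[0,x]$; each step chooses among at most $2^v$ continuations. For 4, induction gives for each $U$ a unique internal $U^*$ with $U^*(0)=U(0)$ and $U^*(x+1)=U^*(x)+U(x+1)$ in $\F$. By uniqueness, $U\mapsto U^*$ is additive. Take the value of $U^*$ at the last point.
\end{proof}

\begin{proposition}[Models of TKW]\label{prop:models}\
\begin{enumerate}
\item Every model of $\TKW$ is, up to isomorphism, a word structure with a last point. Its initial word is not ultimately periodic.
\item Every expansion of a model of $\TKW$ that has a decidable theory is inductive.
\end{enumerate}
\end{proposition}
\begin{proof}
Identify each element with the set of atoms below it. Extensionality, the existence of a last point, and the conditions of Definition~\ref{def:word} other than infinity are first-order and hold in every $\fP(w_n)$. This proves the first assertion.

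The block $B_\sigma$ is recognised by its maximal runs of exactly $N_\sigma$ zeros. So it occupies a finite interval, defined by a formula computable from $\sigma$. Let $I_\varepsilon$ be the set of all points. For $\sigma\in K$, let $I_{\sigma0}$ and $I_{\sigma1}$ be the parts of $I_\sigma$ to the left and to the right of $B_\sigma$. In $w_n$, for large $n$, the interval $I_\sigma$ consists of the blocks whose index extends $\sigma$. Hence $I_\sigma$ is finite in every model of $\TKW$ if only finitely many strings of $K$ extend $\sigma$.

The leftmost infinite path of $K$ is not computable, so it has infinitely many prefixes of the form $\sigma1$. For each of them, only finitely many strings of $K$ extend $\sigma0$, by K\"onig's lemma. It follows that each such $B_\sigma$ is preceded by finitely many points. Thus the initial word has factors $10^N1$ for arbitrarily large $N$, and is not ultimately periodic.

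For 2, let $\fM$ be an expansion with decidable theory. Suppose that some non-empty definable set of points has no least element. The points below all of its members form a non-empty proper initial segment $C$ that is closed under successor. Add constants for the parameters of $C$, and add to the theory of $\fM$ the sentence stating these properties of $C$. The result is consistent and decidable. So Lindenbaum's construction is effective and yields a decidable completion. Work in a model of this completion.

Call an interval \emph{split} if it meets both $C$ and its complement. Then $I_\varepsilon$ is split, and no finite interval is. If $I_\sigma$ is split, then it is infinite, so $\sigma\in K$. Moreover, $I_{\sigma0}$ or $I_{\sigma1}$ is then split, because $B_\sigma$ is finite and $C$ is closed under successor. The completion decides which one is. This computes an infinite path of $K$, a contradiction.
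\end{proof}

We now define the two alternatives of the dichotomy.

\begin{definition}[Coding and narrowness]
Let $\fM$ be a word structure.
\begin{itemize}
\item $\fM$ \emph{codes pairs} if there is one formula $\pi(x,y,z;\vec p)$ with the following property. For every $t\in\N$ there are parameters $\vec p$ and $t$-element sets $S,S'$ of points such that $\pi$ defines an injection from $S\times S'$ into the points.
\item For an internal set $Z$ and $R\in\Omega$, the \emph{matrix of $R$ across $Z$} has a row for each tuple $\vec X\subseteq Z$ and a column for each tuple $\vec Y$ of internal sets disjoint from $Z$. Its entry is the truth value of $R(\vec X\cup\vec Y)$, with componentwise union.
\item $Z$ is \emph{$q$-narrow} if it is a union of at most $q$ intervals and each of these matrices has at most $q$ distinct rows.
\item $\fM$ \emph{has large narrow sets} if there is $q\in\N$ such that, for every $m\in\N$, some $q$-narrow set $Z$ satisfies $m\leq|Z\cap\N|<\infty$.
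\end{itemize}
\end{definition}

\begin{lemma}[Coding]\label{lem:coding}
A word structure that codes pairs has an undecidable theory.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coding}.
\end{proof}

For each $n\in\N$, a $\Sigma$-sentence says that the point $n$ has label $1$. A sentence \emph{fixes the initial word} if it proves or refutes each of these sentences.

\begin{lemma}[Pumping]\label{lem:pumping}
Suppose that a word structure $\fM$ has large narrow sets, and that some sentence $M$ true in $\fM$ fixes the initial word. Then that word is ultimately periodic.
\end{lemma}
\begin{proof}
Take $q$ as in the definition. For each $q$-narrow $Z$ with $Z\cap\N$ finite, divide the points into consecutive, possibly empty intervals
\[Z_0,\ \bar Z_0,\ Z_1,\ \bar Z_1,\ \dots,\ Z_q,\ \bar Z_q\]
with $Z=\bigcup_iZ_i$. One interval $\bar Z_r$ contains almost all standard points. The intervals before it are finite, and those after it contain no standard point.

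We decompose $\fM$ into two structures. The universe of $\fA_Z$ consists of the internal subsets of $Z$. Its relations are the restrictions of those in $\Sigma$, the predicates ``$X$ meets $Z_i$'', and, for each $R\in\Omega\setminus\Sigma$, the classes $R_1,\dots,R_q$ of tuples with equal rows (some possibly empty). The universe of $\fB_Z$ consists of the internal sets disjoint from $Z$. Its relations are the restrictions of those in $\Sigma$, the predicates ``$Y$ meets $\bar Z_i$'', and the sets $\bar R_j$ of columns in which the rows of class $R_j$ are true (empty if $R_j$ is).

For two such sets $Z,Z'$, define an $\Omega$-structure $\fA_{Z'}\otimes\fB_Z$ on the product of the two universes. To interpret $\Sigma$, regard a pair $(X,Y)$ as a set of positions in the labelled order
\[Z'_0,\ \bar Z_0,\ Z'_1,\ \bar Z_1,\ \dots,\ Z'_q,\ \bar Z_q.\]
Let any other $R$ hold of $(\vec X,\vec Y)$ if $\vec X\in R_j$ and $\vec Y\in\bar R_j$ for some $j$. Then $\fA_Z\otimes\fB_Z\cong\fM$. Each atomic formula of the product is a fixed Boolean combination of atomic formulas of the factors.

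Let $n$ be the quantifier rank of $M$. The structures $\fA_Z$ share a finite relational signature, so they fall into finitely many classes under equivalence up to rank $n$. Hence there are $Z,Z'$ with the same $r$, with $\fA_Z$ and $\fA_{Z'}$ equivalent up to rank $n$, and with $|Z\cap\N|\neq|Z'\cap\N|$. Playing the Ehrenfeucht--Fra\"iss\'e game componentwise shows that $\fA_{Z'}\otimes\fB_Z\models M$.

Let $w$ consist of the first $\omega$ labels of $\bar Z_r$. The initial word of $\fM$ is $uw$, and that of the product is $u'w$, for finite words with $|u'|-|u|=|Z'\cap\N|-|Z\cap\N|\neq0$. Since $M$ fixes the initial word, $uw=u'w$. So $w$ is periodic.
\end{proof}

\subsubsection{Abstractly}\label{sec:abstract}
\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Every inductive word structure codes pairs or has large narrow sets.
\end{theorem}

Until the end of its proof, fix an inductive word structure $\fM$ that does not code pairs. The proof has three steps. A matrix with many rows yields a large definable matching between points. All these matchings are detected by one binary relation. Finally, linear algebra routes matchings to prescribed places, where they can be chained into a grid.

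In the Ramsey arguments, a set is called \emph{large} if its size can be made to exceed any prescribed natural number by taking the quantity in the hypothesis large enough. The thresholds never depend on the parameters of the formulas involved.

\begin{lemma}[First differences]\label{lem:differences}
For all $v,t\in\N$ there is $m$ such that every sequence of $m$ distinct $v$-tuples has a subsequence $\vec X_0,\dots,\vec X_t$ on which $i\mapsto d(\vec X_i,\vec X_{i+1})$ is strictly monotone.
\end{lemma}
\begin{proof}
Colour a triple $i<j<l$ according to whether $d(\vec X_i,\vec X_j)$ is less than, greater than or equal to $d(\vec X_j,\vec X_l)$. If $\vec X_0,\dots,\vec X_n$ is homogeneous for equality, then for all $i<j<n$,
\[d(\vec X_i,\vec X_j)=d(\vec X_j,\vec X_{j+1})=\dots=d(\vec X_{n-1},\vec X_n).\]
So $\vec X_0,\dots,\vec X_{n-1}$ take distinct values at one point, and $n\leq2^v$. Ramsey's theorem therefore gives a long homogeneous subsequence of one of the other two colours.
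\end{proof}

\begin{definition}[Links]
Let $\lambda(x,y;\vec p)$ be a formula and let $X,Y$ be finite sets of points. A \emph{$\lambda$-link} from $X$ to $Y$ is a strictly increasing or strictly decreasing bijection $X\to Y$ whose graph is the relation defined by $\lambda$ on $X\times Y$, for some parameters. Its \emph{size} is $|X|$.
\end{definition}
\noindent
Restrictions of links are links. If there is a link from $X$ to $Y$, then the least suitable parameters give a \emph{canonical} one, which is uniformly definable from $X$ and $Y$.

\begin{lemma}[Links from matrices]\label{lem:links}
For every formula $\rho(\vec X,\vec Y;\vec p)$ there is a formula $\lambda$ such that for every $t$ there is $q$ with the following property. Let $Z,Z'$ be internal. If, for some $\vec p$, the matrix of $\rho$ with rows $\vec X\subseteq Z$ and columns $\vec Y\subseteq Z'$ has at least $q$ distinct rows, then there is a $\lambda$-link of size $t$ from a subset of $Z$ to a subset of $Z'$.
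\end{lemma}
\begin{proof}
Let $\mathcal X$ contain the least tuple from each class of tuples with equal rows. Let $D\subseteq Z$ be the set of points $d(\vec X,\vec X')$ for distinct $\vec X,\vec X'\in\mathcal X$. A member of $\mathcal X$ is determined by its restriction to $D$, so $D$ is large. For $x\in D$, let $(F_0(x),F_1(x))$ be the least pair of members of $\mathcal X$ whose first difference is $x$. This pair determines $x$. So one of $F_0,F_1$, call it $F$, is injective on a large finite set $S\subseteq D$.

For $x<x'$ in $S$, let $G(x,x')\subseteq Z'$ be the least column in which the rows $F(x)$ and $F(x')$ differ. By Ramsey's theorem, shrink $S$ so that $G(x_1,x_2)=G(x_3,x_4)$ holds for all or for no $x_1<x_2<x_3<x_4$ in $S$. In the first case, five points would give
\[G(x_1,x_2)=G(x_1,x_3)=G(x_2,x_3)=G(x_4,x_5).\]
This column would contain three different truth values. So the second case holds.

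Write $S=\{x_1<x_2<\cdots\}$. The tuples $H(x_{2i-1}):=G(x_{2i-1},x_{2i})$ are distinct. By Lemma~\ref{lem:differences}, there is a large set $S'$ of points $x_{2i-1}$ such that
\[x\mapsto d(H(x),H(x^+))\]
is strictly monotone, where $x^+$ is the next point of $S'$ and the last point is omitted. The values lie in $Z'$. One formula $\lambda$ defines this map from $\vec p,Z,Z',S,S'$ and a parameter that chooses between $F_0$ and $F_1$.
\end{proof}

\begin{lemma}[Forbidden patterns]\label{lem:patterns}
Let $\lambda(x,y;\vec p)$ be a formula, let $c\geq1$ be an integer, and let $\Pi$ be a definable map that assigns to each internal set a set of at most $c$ points.
\begin{enumerate}
\item For some $k\geq1$, no $k$-element set has $\lambda$-links to $k$ sets $Y_1<\dots<Y_k$.
\item For some $k\geq1$, there are no $k$-element sets $Y_1<\dots<Y_k$ with a $\lambda$-link from each to the next.
\item For some $s\geq1$, there are no non-empty internal intervals $I_1<\dots<I_s$ and points $y_1<\dots<y_s$ such that, for all $i,j$, some internal $X\subseteq I_i$ has $y_j\in\Pi(X)$.
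\end{enumerate}
\end{lemma}
\begin{proof}
In each case, arbitrarily large patterns would make $\fM$ code pairs.

In 1 and 2, take $\bigcup_jY_j$ and $S':=\{\min Y_j\mid j\leq k\}$ as parameters. Each $Y_j$ is then uniformly definable from its minimum. In 1, let $S$ be the given $k$-element set, and send $(x,\min Y_j)$ to the image of $x$ under the canonical link to $Y_j$. In 2, let $S:=Y_1$, and send $(x,\min Y_j)$ to the point of $Y_j$ reached from $x$ along the canonical links. This is the point of $Y_j$ that lies in every internal set containing $x$ and closed under those links. In both cases one formula defines an injection on $S\times S'$.

In 3, let $F(i,j)$ be the least $X\subseteq I_i$ with $y_j\in\Pi(X)$. For fixed $i$, the map $j\mapsto F(i,j)$ is at most $c$-to-one. Given $t$, take $m$ from Lemma~\ref{lem:differences} for $v=1$, and let $s\geq cm$. For each $i$ there is then a $(t+1)$-element set $J_i\subseteq\{1,\dots,cm\}$ such that $j\mapsto d(F(i,j),F(i,j^+))$ is injective, where $j^+$ is the next element of $J_i$. If $s$ is large enough, $t$ indices $i$ share the same $J_i$. For these, the map
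\[(\min I_i,y_j)\mapsto d(F(i,j),F(i,j^+))\in I_i\]
is injective on a product of two $t$-element sets. One formula defines it from three sets: the left ends and the right ends of the chosen intervals, and the chosen points $y_j$.
\end{proof}

The next lemma removes the varying parameters from links. The \emph{hull} of a non-empty internal set $Y$ is $[\min Y,\max Y]$.

\begin{lemma}[One binary relation]\label{lem:binary}
For every $\lambda$ there is a definable map $P$ from points to internal sets such that for every $t$ there is $t'$ with the following property. If there is a $\lambda$-link of size $t'$ from a subset of an interval $I$ to a subset of an interval $J$, then there are $x_1,\dots,x_t\in I$ and $y_1,\dots,y_t\in J$ with
\[x_i\in P(y_j)\iff i=j.\]
\end{lemma}
\begin{proof}
Let $\mathcal F$ be a definable family of non-empty internal sets. By induction along the points, there is a unique internal set $G$ such that $z\in G$ if and only if some $Y\in\mathcal F$ has $\max Y=z$ and $G\cap[\min Y,z)=\emptyset$. Call it the \emph{greedy set} of $\mathcal F$. It is uniformly definable, and:
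\begin{itemize}
\item[(a)] the hull of every member of $\mathcal F$ meets $G$;
\item[(b)] every $z\in G$ is the maximum of a member of $\mathcal F$ that lies above all smaller points of $G$.
\end{itemize}
Take $k$ from Lemma~\ref{lem:patterns}.1. For $|X|=k$, let $\Pi(X)$ be the greedy set of the family of sets to which $X$ has a $\lambda$-link. For other $X$, let $\Pi(X):=\emptyset$. By (b) and the choice of $k$, we always have $|\Pi(X)|<k$. Let $P(y)$ be the greedy set of $\{X\mid y\in\Pi(X)\}$.

Cut the given link into many consecutive links $X_i\to Y_i$ of size $k$. By monotonicity, the hulls of the $X_i$ are pairwise disjoint, and so are those of the $Y_i$. By (a), choose $y_i\in\Pi(X_i)$ in the hull of $Y_i$, and then $x_i\in P(y_i)$ in the hull of $X_i$. By Ramsey's theorem, pass to a large set of indices on which the truth value of $x_i\in P(y_j)$ is constant for $i<j$ and constant for $i>j$. It remains to show that both values are false.

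Suppose not, and take $s$ from Lemma~\ref{lem:patterns}.3. Then there are $s+1$ points $z_0<\dots<z_s$ that all belong to $P(y)$ for $s$ different points $y$. By (b), for each such $y$, each interval $(z_{i-1},z_i]$ contains a set $X$ with $y\in\Pi(X)$. This contradicts the choice of $s$.
\end{proof}

Let $\rho(\vec X,\vec Y;\vec p)$ say that $R(\vec X\cup\vec Y)$ holds, where the parameters select $R\in\Omega$ and surplus components are ignored. Fix $\lambda$ for this $\rho$ by Lemma~\ref{lem:links}, and fix $P$ for this $\lambda$ by Lemma~\ref{lem:binary}.

\begin{definition}[Linear connectivity]
Let
\begin{itemize}
\item $E$ be the set of pairs $(y,j)$ with $y$ a point and $1\leq j\leq5$, and $E_0$ the set of those with $j\leq2$;
\item $Z\subseteq E$ be called \emph{internal} if its five layers $Z^j:=\{y\mid(y,j)\in Z\}$ are internal;
\item $\ell$ map elements of $E$ to internal subsets of $E_0$ by
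\begin{align*}
\ell(e)&:=\{e\}\quad\text{for $e\in E_0$,}&
\ell(y,3)&:=\{(y,1),(y,2)\},\\
\ell(y,4)&:=\{(y,1),(y+1,2)\},&
\ell(y,5)&:=\{(y,1)\}\cup(P(y)\times\{2\}),
\end{align*}
where $(y+1,2)$ is omitted if $y$ is last;
\item $\ell(U)$, for internal $U\subseteq E$, be the set of those $e\in E_0$ for which $\{f\in U\mid e\in\ell(f)\}$ has parity $1$, the parities of the layers being added;
\item $\spn{Z}:=\{\ell(U)\mid U\subsete Z\text{ internal}\}$, for internal $Z\subseteq E$;
\item $\kappa(Z):=\dim\bigl(\spn{Z}\cap\spn{E\setminus Z}\bigr)\in\N\cup\{\infty\}$.
\end{itemize}
\end{definition}
\noindent
Here the internal sets form a vector space over $\F$ under symmetric difference, and dimension has its ordinary meaning. By Fact~\ref{fact:induction}, $\ell$ is definable and linear. It is the identity on internal subsets of $E_0$, and $\spn{Z\cup Z'}=\spn{Z}+\spn{Z'}$. For each fixed $q\in\N$, the condition $\kappa(Z)<q$ is definable.

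\begin{lemma}[Low connectivity implies narrowness]\label{lem:narrow}
For every $q$ there is $q'$ such that $Z^1$ is $q'$-narrow whenever $\kappa(Z)<q$.
\end{lemma}
\begin{proof}
We first observe:
\begin{itemize}
\item[$(*)$] if $f_1,\dots,f_q\in Z$ and $e_1,\dots,e_q\in E_0\setminus Z$ satisfy $e_i\in\ell(f_j)\iff i=j$, then $\kappa(Z)\geq q$.
\end{itemize}
Indeed, the vectors $\ell(f_j)\setminus Z=\ell(f_j)+(\ell(f_j)\cap Z)$ belong to both $\spn{Z}$ and $\spn{E\setminus Z}$, and their coordinates at the $e_i$ show that they are independent. The same holds with $Z$ and its complement interchanged.

Let $\kappa(Z)<q$. By $(*)$, for each of the five pairs
\[(y,3),(y,1);\quad(y,4),(y,1);\quad(y,5),(y,1);\quad(y,3),(y,2);\quad(y,4),(y+1,2),\]
there are fewer than $2q$ points $y$ for which $Z$ contains exactly one member of the pair. So the five layers agree outside fewer than $8q$ points. Away from those points, membership changes between $y$ and $y+1$ fewer than $2q$ times. By induction along the points, we obtain a partition of the points into at most $18q$ intervals, each of which is a singleton, is contained in all five layers, or is disjoint from all five. In particular, $Z^1$ is a union of at most $18q$ intervals.

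Suppose that some matrix across $Z^1$ has a large number of distinct rows. Lemma~\ref{lem:links} gives a large $\lambda$-link from a subset of $Z^1$ to a subset of its complement. A large part of it goes from a single interval $I$ of the partition to a single interval $J$. These are not singletons, so $I\subseteq Z^2$ and $J\cap Z^5=\emptyset$. Lemma~\ref{lem:binary} gives $q$ elements $(x_i,2)\in Z$ and $q$ elements $(y_j,5)\notin Z$ to which $(*)$ applies. This contradicts $\kappa(Z)<q$. Hence the number of distinct rows is bounded in terms of $q$.
\end{proof}

\begin{lemma}[Internal linking]\label{lem:tutte}
Let $q\in\N$, and let $A,B\subseteq E$ be disjoint and internal. Suppose that $\kappa(Z)\geq q$ for every internal $Z$ with $A\subseteq Z\subseteq E\setminus B$. Then there is an internal $C\subseteq E$ such that the images of $\spn{A}$ and $\spn{B}$ in $\spn{E}/\spn{C}$ intersect in dimension at least $q$.
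\end{lemma}
\begin{proof}
See Appendix~\ref{app:tutte}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that $\fM$, which does not code pairs, does not have large narrow sets either. Let $\rho'(U,U';C)$ be the formula
\[(U+U')\times\{1\}\in\spn{C},\]
and take $\lambda'$ for $\rho'$ by Lemma~\ref{lem:links}.

\emph{Claim.} For every $t$ there is $g(t)\geq1$ such that every set $X\subseteq\N$ of size $g(t)$ has a $t$-element subset with a $\lambda'$-link to a set of standard points above $\max X$.

Given $t$, take $q$ from Lemma~\ref{lem:links} for $\rho'$. By Lemma~\ref{lem:narrow} and our supposition, there is $g(t)\geq1$ such that no internal $Z\subseteq E$ satisfies both
\[\kappa(Z)<q\qquad\text{and}\qquad g(t)\leq|Z^1\cap\N|<\infty.\]
Let $X\subseteq\N$ have size $g(t)$, and put $a:=\max X+1$. Call a point $b\geq a$ \emph{bad} if some internal $Z$ has $\kappa(Z)<q$, $X\subseteq Z^1$ and $Z^1\cap[a,b]=\emptyset$. A non-standard $b$ is not bad, because $Z^1\cap\N$ would be finite. The set of bad points is definable, hence internal. So it is empty or has a greatest element, which is standard. Therefore some standard $b\geq a$ is not bad.

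Apply Lemma~\ref{lem:tutte} to $A:=X\times\{1\}$ and $B:=[a,b]\times\{1\}$. Modulo the resulting $\spn{C}$, at least $2^q$ different vectors are represented both by a subset of $A$ and by a subset of $B$. Thus the matrix of $\rho'$ with rows $U\subseteq X$ and columns $U'\subseteq[a,b]$ contains an identity matrix of order $2^q\geq q$. Lemma~\ref{lem:links} gives the required link, and the claim follows.

The formula $\lambda'$ does not depend on $t$. Take $k$ for it from Lemma~\ref{lem:patterns}.2. Start with $g^{k-1}(k)$ standard points and apply the claim $k-1$ times, each time to the target of the previous link. The last target has $k$ points. Pull them back along the links. This gives $k$-element sets $Y_1<\dots<Y_k$ with a $\lambda'$-link from each to the next, contrary to the choice of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:decidable} gives the stated properties of $\TKW$ itself. Suppose that a sentence $M$ implies $\TKW$ and has a consistent decidable extension. Restrict that extension to $\Sigma$ and the symbols of $M$. Take a decidable completion of it, and a model $\fM$ of the completion.

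By Proposition~\ref{prop:models}, $\fM$ is an inductive word structure. By Lemma~\ref{lem:coding}, it does not code pairs. By Theorem~\ref{thm:dichotomy}, it has large narrow sets. Since $\TKW$ is negation-complete, $M$ fixes the initial word. By Lemma~\ref{lem:pumping}, that word is ultimately periodic, which contradicts Proposition~\ref{prop:models}.1.

Finally, an epistemic decider for $\TKW$ would be a consistent sentence that implies $\TKW$ and has a decidable set of consequences. So there is none.
\end{proof}

\section{Conclusion}
We have shown that a negation-complete decidable theory need not have a consistent, finitely axiomatised, decidable extension, and hence need not have an epistemic decider. The result concerns extensions, and makes no claim about interpretations that relativise the domain.

Two questions remain. Theorem~\ref{thm:buchi} concerns expansions of the standard structure, and we do not know whether the theory of B\"uchi arithmetic with the numbers $2^{n!}$ has an epistemic decider all of whose models are non-standard. More generally, we do not know a characterisation of the decidable theories that have epistemic deciders.

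\begin{thebibliography}{BHMV94}
\bibitem[BBMZ23]{BBMZ} J.~Belk, C.~Bleak, F.~Matucci, and M.~C.~B.~Zaremsky. Progress around the Boone--Higman conjecture. arXiv:2306.16356, 2023.
\bibitem[BHMV94]{BHMV} V.~Bruy\`ere, G.~Hansel, C.~Michaux, and R.~Villemaire. Logic and $p$-recognizable sets of integers. \emph{Bull.\ Belg.\ Math.\ Soc.}, 1, 1994.
\bibitem[BL21]{BL} S.~Braunfeld and M.~C.~Laskowski. Characterizations of monadic NIP. \emph{Trans.\ Amer.\ Math.\ Soc.\ Ser.~B}, 8, 2021.
\bibitem[BS85]{BS} J.~T.~Baldwin and S.~Shelah. Second-order quantifiers and the complexity of theories. \emph{Notre Dame J.\ Formal Logic}, 26, 1985.
\bibitem[B\"uc60]{Buchi} J.~R.~B\"uchi. Weak second-order arithmetic and finite automata. \emph{Z.\ Math.\ Logik Grundlag.\ Math.}, 6, 1960.
\bibitem[CL07]{CL} T.~Colcombet and C.~L\"oding. Transforming structures by set interpretations. \emph{Log.\ Methods Comput.\ Sci.}, 3(2), 2007.
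\bibitem[CO07]{CO} B.~Courcelle and S.~Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. \emph{J.\ Combin.\ Theory Ser.~B}, 97, 2007.
\bibitem[CV58]{CV} W.~Craig and R.~L.~Vaught. Finite axiomatizability using additional predicates. \emph{J.\ Symbolic Logic}, 23, 1958.
\bibitem[ER66]{ER} C.~C.~Elgot and M.~O.~Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. \emph{J.\ Symbolic Logic}, 31, 1966.
\bibitem[FV59]{FV} S.~Feferman and R.~L.~Vaught. The first order properties of products of algebraic systems. \emph{Fund.\ Math.}, 47, 1959.
\bibitem[Han75]{Hanf} W.~Hanf. The Boolean algebra of logic. \emph{Bull.\ Amer.\ Math.\ Soc.}, 81, 1975.
\bibitem[Jea15]{Jeandel} E.~Jeandel. Enumeration reducibility in closure spaces with applications to logic and algebra. arXiv:1505.07578, 2015.
\bibitem[Kle52]{Kleene} S.~C.~Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. \emph{Mem.\ Amer.\ Math.\ Soc.}, 10, 1952.
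\bibitem[Kra12]{Kramer} S.~Kramer. Logic of negation-complete interactive proofs (formal theory of epistemic deciders). arXiv:1208.5913, 2012.
\bibitem[Ope26]{OpenAI} OpenAI. Finite algebraic envelopes and the Boone--Higman conjecture. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem[Oxl11]{Oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.
\bibitem[Per97]{Per} M.~G.~Peretyat'kin. \emph{Finitely Axiomatizable Theories}. Consultants Bureau, 1997.
\bibitem[PV17]{PV} F.~Pakhomov and A.~Visser. On a question of Krajewski's. arXiv:1712.01713, 2017.
\bibitem[See91]{Seese} D.~Seese. The structure of the models of decidable monadic theories of graphs. \emph{Ann.\ Pure Appl.\ Logic}, 53, 1991.
\bibitem[TMR53]{TMR} A.~Tarski, A.~Mostowski, and R.~M.~Robinson. \emph{Undecidable Theories}. North-Holland, 1953.
\bibitem[Tut65]{Tutte} W.~T.~Tutte. Menger's theorem for matroids. \emph{J.\ Res.\ Nat.\ Bur.\ Standards Sect.~B}, 69B, 1965.
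\end{thebibliography}

\appendix
\section{Remaining proofs}
\subsection{Proof of Theorem~\ref{thm:buchi}}\label{app:buchi}
Identify a natural number with the set of positions of the ones in its binary expansion. A power $u$ of $2$ occurs in $n$ if and only if $n=a+u+b$ for some $a<u$ and some $b$ with $b=0$ or $V_2(b)>u$. So the relations of $\Sigma$, for the order $\N$ labelled by $W$, are definable without parameters.

Suppose that some expansion has a finitely axiomatisable theory. Discard the additional symbols that do not occur in the axioms, pass to graphs of functions, and add the definitions of the relations of $\Sigma$. We obtain a word structure $\fM$ whose internal sets are the finite subsets of $\N$. Its theory is axiomatised by one sentence $M$, and is therefore decidable.

Take an elementary extension $\fM^*$ with a non-standard point $c$. Let $\fM_c$ be its substructure on the internal subsets of $[0,c]$. Every relation definable in $\fM_c$ is definable in $\fM^*$ by relativising to $c$. The least-element scheme holds in $\fM$, hence in $\fM^*$, so $\fM_c$ is inductive. If $\fM_c$ coded pairs, then so would $\fM^*$, contrary to Lemma~\ref{lem:coding}. By Theorem~\ref{thm:dichotomy}, $\fM_c$ has large narrow sets.

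Let $Z$ be $q$-narrow in $\fM_c$, with $Z\cap\N$ finite. Then $Z\cap\N$ is a union of at most $q$ intervals, and each matrix across $Z\cap\N$ in $\fM$ is a submatrix of the corresponding matrix across $Z$ in $\fM_c$. So $\fM$ has large narrow sets as well. Since $M$ fixes the initial word, Lemma~\ref{lem:pumping} shows that $W$ is ultimately periodic.\qed

\subsection{Proof of Lemma~\ref{lem:coding}}\label{app:coding}
Consider deterministic Turing machines with one tape, infinite to the right, that start on blank input. The set of those that halt accepting and the set of those that halt rejecting are recursively inseparable.

Let $\pi$ witness coding. For a machine $e$, let the sentence $\alpha_e$ say the following. There are parameters and non-empty internal sets $S,S'$ such that $\pi$ defines a function $f$ on $S\times S'$. There are also disjoint internal sets $U_a$ that cover the values of $f$, one for each possible cell content $a$ (a tape symbol, possibly together with the head and its state). The array that has entry $a$ in row $x$ and column $y$ when $f(x,y)\in U_a$ satisfies these conditions:
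\begin{enumerate}
\item The first row is the initial configuration.
\item In each row other than the last, no halting state occurs and the head does not move off the array. Each entry of the next row follows from the three neighbouring entries of this row by the transition table, with missing neighbours read as blank.
\item The last row contains the accepting state.
\end{enumerate}
Rows and columns are ordered as points. This makes sense because internal sets are discretely ordered and have endpoints. The sentence $\alpha_e$ is computable from $e$.

If $e$ accepts, then $\alpha_e$ is true: choose $f$ injective on a sufficiently large finite product, and keep as many rows as the computation has configurations. Suppose that $e$ rejects after $n$ steps, and consider any array satisfying 1 and 2, finite or not. By ordinary induction, its rows $0,\dots,n$, as far as they exist, are the true configurations, up to trailing blanks. By 2, the last row is among them, so 3 fails. Hence $\alpha_e$ is false. A decision procedure for the theory would therefore separate the two sets of machines.\qed

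\subsection{Proof of Lemma~\ref{lem:tutte}}\label{app:tutte}
Let $C,D\subseteq E\setminus(A\cup B)$ be disjoint and internal, and put $G:=E\setminus(C\cup D)$. For internal $Z\subseteq G$, let $\kappa_{C,D}(Z)$ be the dimension of the intersection of the images of $\spn{Z}$ and $\spn{G\setminus Z}$ in $\spn{E}/\spn{C}$. Call $(C,D)$ \emph{good} if $\kappa_{C,D}(Z)\geq q$ for every internal $Z$ with $A\subseteq Z\subseteq G\setminus B$. For our fixed $q$, goodness is definable. By hypothesis, $(\emptyset,\emptyset)$ is good.

Write $Ze$ for $Z\cup\{e\}$. We claim that if $(C,D)$ is good and $e\in G\setminus(A\cup B)$, then $(C,De)$ or $(Ce,D)$ is good. Put $G':=G\setminus\{e\}$. If the claim fails, there are internal $Z,Z'$ between $A$ and $G'\setminus B$ with
\begin{equation}\label{eq:small}
\kappa_{C,De}(Z)\leq q-1,\qquad\kappa_{Ce,D}(Z')\leq q-1.
\end{equation}
With $X:=Z\cap Z'$ and $Y:=Z\cup Z'\cup\{e\}$, goodness gives
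\begin{equation}\label{eq:large}
\kappa_{C,D}(X)\geq q,\qquad\kappa_{C,D}(Y)\geq q.
\end{equation}

The sets $Z,Z'$ divide $G'$ into four parts. The quantities above are determined by five subspaces of $\spn{E}/\spn{C}$, namely the images of $\spn{\{e\}}$ and of $\spn{H}$ for these four parts $H$. Finitely many vectors witness \eqref{eq:large}. So we may replace the latter four spaces by finite-dimensional subspaces while preserving \eqref{eq:large}. This cannot increase the quantities in \eqref{eq:small}.

After this replacement, for a union $H$ of some of the five parts, let $r(H)$ be the dimension of the sum of the corresponding spaces. Then
\begin{align*}
\kappa_{C,De}(Z)&=r(Z)+r(G'\setminus Z)-r(G'),\\
\kappa_{Ce,D}(Z')&=r(Z'e)+r(G\setminus Z')-r(G)-r(\{e\}).
\end{align*}
By submodularity of $r$,
\begin{align*}
r(Z)+r(Z'e)&\geq r(X)+r(Y),\\
r(G'\setminus Z)+r(G\setminus Z')&\geq r(G\setminus Y)+r(G\setminus X).
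\end{align*}
Since $r(G')\leq r(G)$ and $r(\{e\})\leq1$, we obtain
\[2q-2\geq\kappa_{C,De}(Z)+\kappa_{Ce,D}(Z')\geq\kappa_{C,D}(X)+\kappa_{C,D}(Y)-1\geq2q-1.\]
This contradiction proves the claim.

Now use induction along the points, applying the claim at most five times per point. For every point $x$ there is a good pair with
\[C\cup D=([0,x]\times\{1,\dots,5\})\setminus(A\cup B).\]
At the last point we have $G=A\cup B$, and $\kappa_{C,D}(A)\geq q$ is the desired conclusion.\qed

\end{document}
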